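# Adaptive Topic-Aware Cascades: Near-Optimal Planning in Fixed-Size MDPs with Single-Use Actions

Claude

*Autonomous unpublished manuscript*

## Abstract

A recommender that may show each topic only once must remember which topics it has used. Bellman recursion then takes exponential time, even when the user has only a few states. We show that near-optimal planning avoids this cost. Suppose that the user has $n$ observed states, each item acts through an arbitrary stochastic matrix, rewards are nonnegative, and at most $K$ items of distinct topics may be shown. In time $f(n,\varepsilon)$ times a fixed polynomial in the input length, we compute a policy within $\varepsilon\cdot\mathrm{MAX}$ of the best fully adaptive policy, where MAX is the optimal value from the best initial state. The previous general result, by Fu, Li and Xu, has the same error, but requires the state to be nondecreasing and has a running-time exponent that grows with $1/\varepsilon$. Our proof rests on a structure theorem: under any downward-closed constraint, a near-optimal policy needs only a number of decisions that is independent of the list length. Unless P = NP, the running time cannot be polynomial in either $1/\varepsilon$ or $n$.

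## 1 Introduction

A reader's response to an article depends on what came before it, and a good briefing does not repeat topics. Choi, Hwang and Oh [4] capture both features in topic-aware contextual cascading bandits (TopicCB). They show that long cascades are statistically benign: the leading term of their regret bound decreases with the length $K$. Their planner, however, visits every ordered topic history. With $g$ topics it performs at least $g!/(g-K)!$ backups.

This cost has two sources. One is the user's memory, which can often be summarized by a few states, such as an engagement level or the category last seen. The other is the set of used topics, which remains exponentially large however simple the user is. The second source becomes more serious when the session continues after feedback, as in a scrolling feed. A solution is then a decision tree, and an optimal one may be too large to write down.

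Fu, Li and Xu [7] overcame this obstacle for processes whose state can only increase. Such a process changes state a bounded number of times, so a policy can afford to reconsider at every change. Interest and fatigue do not behave this way: they can rise and fall at every position. This leads to our question: *can one plan near-optimally in polynomial time when actions cannot be repeated and the state moves freely?*

The answer is yes for every fixed number of observed states. Our contributions are the following.

- **An efficient approximation scheme (Theorem 1).** For arbitrary transition matrices and nonnegative rewards, we compute a policy within $\varepsilon\cdot\mathrm{MAX}$ of the adaptive optimum. The exponent of the running time depends on neither $n$ nor $\varepsilon$.
- **A structure theorem (Theorem 2).** For terminal rewards in $[0,1]$ and any downward-closed constraint, there is an $\varepsilon$-optimal policy that commits to a batch of items at most $D(n,\varepsilon)$ times. It tolerates relative errors in the transition probabilities of a size independent of $K$.
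- **Hardness (Theorem 3).** Unless P = NP, there is no fully polynomial scheme even for two states, and no scheme at all when $n$ is part of the input.
- **Consequences for cascading bandits (Corollaries 1 and 2).** We obtain an efficient multiplicative scheme for TopicCB with finite-state or fixed-dimensional contractive history representations. We also obtain a polynomial-time no-regret learner for unknown transitions, fixed $n$ and terminal rewards.

### 1.1 Related Work

**Cascading bandits.** The model was introduced in [13], and the effect of the cascade length on regret is studied in [4, 5]. Models with several clicks or with fatigue [3, 11] have special forms that make planning easy. Exactly optimizing the order of a product of $2\times2$ matrices is strongly NP-hard [12]. That problem concerns a fixed order, whereas our policies react to the state.

**Stochastic dynamic programs.** The closest result is [7, Theorem 1.1]. For $N$ single-use actions and a constant number of states that never decrease, it attains error $O(\varepsilon)\cdot\mathrm{MAX}$ in time $N^{2^{O(\varepsilon^{-3})}}$. It underlies approximation schemes for ProbeMax and for variants of Pandora's box [1, 7]. Segev and Singla [15] give efficient schemes for several particular problems in this class. Theorem 1 gives an efficient scheme for the whole class and removes monotonicity. We know of no earlier approximation scheme for adaptive policies in this generality.

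**Borrowed tools.** Block-adaptive policies are due to Bhalgat, Goel and Khanna [2]. Cutting a trajectory whenever a hazard or a continuation value has moved a little follows [7, 15]. Running a Markov chain from stacks of presampled moves goes back to [6, 16], and rounding a vertex of an assignment program goes back to [14]. Our new ingredients are a block that survives arbitrarily many state changes and an induction on the set of permitted transitions.

## 2 Preliminaries

**Notation.** Let $[n]=\{1,\dots,n\}$, let $\delta_b$ be the point mass at $b$, and let TV denote total variation distance. An *edge* is an ordered pair of distinct states. A *circulation* is a weighting of edges with equal inflow and outflow at every state.

**Problem setting.** There are $N$ items, and item $i$ has topic $z_i\in\mathcal Z$. A set of items is *feasible* if it has at most $K$ elements and their topics are distinct, where $1\le K\le|\mathcal Z|$. Write $\mathcal F$ for the family of feasible sets.

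The user has $n\ge2$ states and starts in $s_0$. A policy observes the current state $a$ and does one of two things.

- It shows a new item $i$, keeping the set of shown items feasible. This earns expected reward $r_i(a)\ge0$ and moves the user to state $b$ with probability $P_i(a,b)$.
- It stops and earns $h(a)\ge0$.

Policies may use the whole history and private randomness. Let $\mathrm{OPT}(s)$ be the largest expected total reward from state $s$, and put
$$\mathrm{OPT}=\mathrm{OPT}(s_0),\qquad \mathrm{MAX}=\max_s\mathrm{OPT}(s).$$
All data are rational. An instance is *terminal* if $r=0$ and $h\in[0,1]^n$. In that case $\mathrm{MAX}\le1$.

**Remark 1.** If the history representation of TopicCB is computed by a finite automaton, its planning problem is a terminal instance: add an absorbing click state with $h=1$. Our model also allows repeated clicks and random changes of engagement.

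**Remark 2.** A fixed list can be arbitrarily worse than a policy. Take states $1$, $2$ and an absorbing state, and give each topic one item of each kind $a\in\{1,2\}$. In state $a$, an item of kind $a$ pays 1 and redraws the state uniformly from $\{1,2\}$. In any other state it pays nothing and leads to absorption. A policy earns $K$, while every fixed list earns less than 2. The optimal policy sees about $K/2$ state changes.

## 3 Main Results

### 3.1 Block Reformulation for Adaptive Planning

Sections 3.1 and 3.2 concern terminal instances. Appendix C.2 reduces general rewards to this case.

**Tours.** Let $B$ be a set of items, with each $i\in B$ assigned to a state $\alpha(i)$. The *load* of an edge is
$$A(a,b)=\sum_{i\in B:\ \alpha(i)=a}P_i(a,b).$$

**Definition 1 (Tour).** Let $(C,E)$ be a strongly connected directed graph on a set of states $C\supseteq\alpha(B)\cup\{s,t\}$. A single state with no edges is allowed. Edges outside $E$ are called *exits*. These data form a *$\theta$-tour from $s$ to $t$* if

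1. some circulation $c$ on $E$ satisfies $c(e)\ge\theta^{-3}$ and $|A(e)-c(e)|\le\theta c(e)$ for all $e\in E$;
2. the exit load $X=\sum_{e\notin E}A(e)$ is at most $\theta$.

The *nominal law* of the tour is
$$q=(1-X)\delta_t+\sum_{\text{exits }(a,b)}A(a,b)\,\delta_b. \tag{1}$$

To execute a tour, give each item an independent uniform stamp in $[0,1)$. The items assigned to a state form its stack, in increasing order of stamps. Discard from the stack of $t$ all stamps of at least $1-7n\theta$. Starting at $s$, repeatedly show the next item in the stack of the current state. Halt when that stack is empty or an exit has been traversed.

**Plans.** A *block* at $s$ is one of three kinds: the empty set, a single item assigned to $s$, or a $\theta$-tour from $s$ with $1/\theta$ an integer of at least $400n$. For the first two kinds put $C=\{s\}$, $t=s$ and $E=\emptyset$, so that (1) is exact. The *label* of a block consists of its kind, $C$, $E$, $t$ and, for a tour, $\theta$. The *toll* is $60n\theta^2$ for a tour and zero otherwise.

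A *$D$-plan* is a complete $n$-ary tree of depth $D$. The root has state $s_0$, and the $b$-th child of any node has state $b$. Each internal node carries a block at its state, with $1/\theta\le D$ for tours. Along every path from the root to a leaf, the blocks are disjoint and their union is feasible. In a *relaxed* plan, a tour labelled $\theta$ need only be a $2\theta$-tour.

The *nominal value* of a leaf with state $b$ is $h(b)$. At an internal node it is the $q$-average of the children's values minus the toll. The nominal value of a plan is that of its root.

**Proposition 1 (Plans can be executed).** *If $\theta\le1/(200n)$, the final state of an executed $\theta$-tour has law within $15n\theta^2$ of $q$ in total variation. Consequently, every relaxed plan yields a policy whose value is at least its nominal value.*

### 3.2 Algorithm

The nominal value depends on the items only through the loads. The algorithm therefore guesses the loads and finds items that approximately produce them.

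For each internal node $v$ and edge $e$, fix a *scale* $\sigma_{v,e}$, which is a power of two in $[2,4(K+1)]$. The *signature* of a plan lists all ratios $A_v(e)/\sigma_{v,e}$. For each node labelled as a single item, it also lists half the number of items placed there.

> **Algorithm 1** `TourPlan`
>
> 1. Take $D=D(n,\varepsilon)$ from Theorem 2. Set $\xi=\varepsilon/(2n^2D)$ and $\eta=\xi/28$.
> 2. In each topic, keep one item for each value of the array $\big(\lfloor\log_{1+\eta}(1+KP_i(a,b))\rfloor\big)_{a,b}$.
> 3. For every choice of labels, of scales, and of a target signature on a grid of mesh $\eta$ in the unit cube:
>    - assign items to nodes by the linear program and rounding of Lemma C.1;
>    - record the result if it is a relaxed plan.
> 4. Return the recorded plan of largest nominal value.

### 3.3 Guarantees

**Theorem 1 (Efficient approximation scheme).** *There is a deterministic algorithm that, given an instance and $\varepsilon\in(0,1)$, outputs a randomized policy and a number $\hat v$ such that*
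$$\text{value of the policy}\ \ge\ \hat v\ \ge\ \mathrm{OPT}-\varepsilon\cdot\mathrm{MAX}.$$
*It runs in time $f(n,\varepsilon)\,|\text{input}|^{O(1)}$, where $f$ is computable and the exponent is an absolute constant.*

**Discussion of Theorem 1.** No mixing, discounting or lower bound on transition probabilities is assumed. For click or conversion probabilities, the error is at most $\varepsilon$. The guarantee is multiplicative whenever $\mathrm{MAX}=O(\mathrm{OPT})$. The function $f$ is very large, so the theorem settles the complexity of the problem but does not supply a practical planner.

**Theorem 2 (Structure).** *Consider a terminal instance, with $\mathcal F$ replaced by any downward-closed family, and let $\varepsilon\in(0,1)$. For a computable $D=D(n,\varepsilon)\le(n/\varepsilon)^{2^{O(n^2)}}$, there is a $D$-plan with the following properties.*

1. *Its nominal value is at least $\mathrm{OPT}-\varepsilon$.*
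2. *Let $\xi=\varepsilon/(2n^2D)$. Suppose its items or their matrices are changed, keeping labels and feasibility, so that each load $A(e)$ moves by at most $\xi(A(e)+1)$. The result is a relaxed plan of nominal value at least $\mathrm{OPT}-2\varepsilon$, where OPT refers to the original instance.*

**Discussion of Theorem 2.** For fixed $n$, the depth is polynomial in $1/\varepsilon$ and independent of $K$ and $N$. By part 2, the same policy keeps its guarantee when every transition probability is wrong by a factor $1\pm\xi$. A step-by-step comparison would lose $K\xi$.

**Theorem 3 (Hardness).** *Unless P = NP:*

1. *for $n=2$, OPT cannot be estimated within $\varepsilon\cdot\mathrm{MAX}$ in time polynomial in the input length and $1/\varepsilon$;*
2. *when $n$ is part of the input, no polynomial-time algorithm distinguishes $\mathrm{OPT}=1$ from $\mathrm{OPT}=0$ on terminal instances.*

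We now return to TopicCB [4]. There, the item at position $k$ is clicked with probability $\mu(\phi(z_{<k})^\top\Theta x_{i_k})$, where $\mu$ is the logistic function, $\|\phi\|_2,\|x_i\|_2\le1$ and $\|\Theta\|_F\le S$. Write $e^{-\Lambda(w)}$ for the probability that cascade $w$ receives no click.

**Corollary 1 (TopicCB planning).** *Let $\Theta$ be given. Suppose that either*

- *$\phi$ is the output of an $n$-state automaton reading the topics, or*
- *$\phi(z_{\le k})=\Psi_{z_k}(\phi(z_{<k}))$, where each $\Psi_z$ is an efficiently computable $\kappa$-Lipschitz map of the unit ball of $\mathbb R^{d_h}$ into itself, with $\kappa<1$.*

*Then one can sample a cascade $w$ with $\mathbb E\Lambda(w)\ge(1-\varepsilon)\max\Lambda$. Its expected click probability is at least $1-\varepsilon$ times the optimum. The running time is a fixed polynomial times a function of $(n,S,\varepsilon)$ or of $(d_h,\kappa,S,\varepsilon)$, respectively.*

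**Corollary 2 (Learning).** *For a terminal instance with known $h$ and unknown matrices, there is a learner whose expected regret over $T$ sessions is*
$$\varepsilon T+O\big(n\sqrt{nNKT\log(nNT)}\big).$$
*It uses time $f'(n,\varepsilon)\,\mathrm{poly}(|\text{input}|,\log T)$ per session, for a computable $f'$. For fixed $n$, letting $\varepsilon$ decrease slowly with $T$ gives sublinear regret in polynomial time.*

### 3.4 Analysis

The proof of Theorem 2 has three steps.

First, shuffled stacks drain at the same rate. A walk crosses every cut equally often in the two directions, up to one crossing, and a circulation is balanced across every cut. This forces the consumed fractions of all stacks to agree, even when the loads have very different magnitudes. A tour therefore uses almost all its items and ends where we choose.

Second, an optimal policy generates its own tours. Take a stretch in which exits are unlikely and every permitted edge is crossed many times. Simulate this stretch privately and keep the items of the simulated path. The edge counts of the path nearly form a circulation, and they are close to the loads. The real user will follow a different path through the same items, with nearly the same outcome.

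Third, the remaining stretches reduce to fewer edges. Until a given edge is crossed, the policy works without that edge, so induction applies. We handle a bounded number of such waiting periods this way. By pigeonhole, what remains is very likely either empty or long enough to be a tour.

## 4 Conclusion

With a fixed number of observed user states, forbidding topic repetition does not prevent efficient near-optimal adaptive planning. Neither the number of decisions nor the relative precision they require grows with the cascade length. The results are theoretical, and we report no experiments. We leave open whether MAX can be replaced by OPT in general, and whether a similar scheme exists when the policy receives only noisy observations of the state.

## A Executing a Plan

### A.1 Proof of Proposition 1

Put $\gamma=7n\theta$. Item $i$ is shown at most once, and only in state $\alpha(i)$. We may therefore draw its outcome $Y_i\sim P_i(\alpha(i),\cdot)$ in advance, independently of everything else. Call $i$ *exiting* if $(\alpha(i),Y_i)$ is an exit.

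**Concentration.** For $e=(a,b)\in E$ and $u\in[0,1]$, let $\nu_e(u)$ count the items with $\alpha(i)=a$, $Y_i=b$ and stamp below $u$. This is a sum of independent Bernoulli variables with mean $uA(e)\le2c(e)$. Bernstein's inequality gives
$$\mathbb P\big(|\nu_e(u)-uA(e)|>\theta c(e)\big)\le2e^{-\theta^2c(e)/5}\le2e^{-1/(5\theta)}.$$
Apply this on a grid of at most $2/\theta$ points with mesh at most $\theta$, and use monotonicity in $u$. The event
$$\mathcal G=\big\{|\nu_e(u)-uc(e)|\le3\theta c(e)\ \text{ for all }e\in E,\ u\in[0,1]\big\}$$
then fails with probability at most $4n^2\theta^{-1}e^{-1/(5\theta)}\le\theta^2$.

**The stacks drain together.** Consider an auxiliary run in which an exiting item leaves the state unchanged and does not halt the run. The real run agrees with it until an exiting item is shown.

When the auxiliary run halts, let $u_a$ be the smallest stamp of an unshown item assigned to $a\in C$, or 1 if there is none. Cap $u_t$ at $1-\gamma$. The run has traversed each edge $e=(a,b)\in E$ exactly $\nu_e(u_a)$ times.

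Let $u^-<u^+$ be consecutive values among the $u_a$, and let $W=\{a\in C:u_a\ge u^+\}$. The circulation sends the same amount $\Phi$ into and out of $W$. Strong connectivity gives $\Phi\ge\theta^{-3}$. On $\mathcal G$, the run leaves $W$ at least $(u^+-3\theta)\Phi$ times and enters it at most $(u^-+3\theta)\Phi$ times. The numbers of departures and entries differ by at most one, so $u^+-u^-\le7\theta$. Hence
$$\max_au_a-\min_au_a<\gamma.$$

If the run halted at $a\ne t$, we would have $u_a=1$ and $u_t\le1-\gamma$, a contradiction. So it halts at $t$, with $u_t=1-\gamma$. It has therefore shown every item with stamp below $1-2\gamma$.

**The final state.** With probability at least $1-X$, no item is exiting. For an item $i$ and an exit $(\alpha(i),b)$, consider the event that $Y_i=b$, that no other item is exiting, and that the stamp of $i$ is below $1-2\gamma$. Its probability is at least $P_i(\alpha(i),b)(1-X)(1-2\gamma)$.

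These events are disjoint. On $\mathcal G$, the real run ends at $t$ in the first case and at $b$ in the second. The distance from (1) is therefore at most
$$\theta^2+X(X+2\gamma)\le15n\theta^2.$$

For a relaxed plan, execute each tour with parameter $2\theta$ and continue at the child for the final state. The error $15n(2\theta)^2$ equals the toll. True continuation values lie in $[0,1]$, so induction from the leaves proves the second claim. ∎

## B Structure Theorem

### B.1 Lemmas used in the proof

A *configuration* $(s,U)$ consists of a state and the set $U\in\mathcal F$ of used items. A *payoff* is a function $G(s,U)\in[0,1]$ that is nonincreasing in $U$.

For a set $E$ of edges, an *$E$-policy* must stop immediately after traversing an edge outside $E$, which we again call an exit. Let $\mathcal T_EG(s,U)$ be the best expected final payoff of an $E$-policy started at $(s,U)$. Define
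$$\mathcal B_mG(s,U)=\max\Big\{\sum_bq(b)\,G(b,U\cup B)-\text{toll}\Big\}.$$
The maximum is over blocks at $s$ with $B\cap U=\emptyset$, $U\cup B\in\mathcal F$ and, for tours, $1/\theta\le m$.

Both operators preserve order, commute with adding constants, and never decrease their argument. Both map payoffs to payoffs, because downward closure makes anything available after $U'\supseteq U$ available after $U$.

Fix $E$, a payoff $G$, and a perfect square $m\ge400n$. Put $\theta=1/m$, $\vartheta=\theta/4$, and
$$\mathcal SH=\max\Big\{\mathcal B_mH,\ \max_{e\in E}\mathcal T_{E\setminus\{e\}}H\Big\},$$
with $\mathcal S=\mathcal B_m$ if $E=\emptyset$. A *move* either runs an $(E\setminus\{e\})$-policy or plays a block allowed by $\mathcal B_m$ nominally. Playing nominally means paying the toll, using all the items, and drawing the next state from $q$. By backward induction, $\mathcal S^jH$ is the best value attainable in at most $j$ moves, even with memory and randomization.

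Let $\pi$ be a deterministic $E$-policy that depends only on the configuration and attains $\mathcal T_EG$ everywhere. The *cost* of showing $i$ at $(a,U)$ is
$$x+\sum_b\big[G(b,U)-G(b,U\cup\{i\})\big],$$
where $x$ is the probability that this step exits. The cost is nonnegative and known before the step.

Divide the run of $\pi$ into *windows*. The *body* of a window follows $\pi$ as long as the accumulated cost, including the next step, is at most $\vartheta$. If $\pi$ has not stopped or exited by then, the window closes with one more step. Every window that is followed by another has cost greater than $\vartheta$.

**Lemma B.1 (One body).** *Let $H\ge G$ be a payoff and let $J_0=64n^2m^5$. From any configuration, the expected result of playing a body, paid by $G$ after an exit and by $H$ otherwise, is at most $\mathcal S^{J_0-1}H+62n\theta^2$.*

**Lemma B.2 (One edge fewer).** *With $J=64n^2m^7$, we have $\mathcal T_EG\le\mathcal S^JG+68n/\sqrt m$.*

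### B.2 Proof of Theorem 2

We show by induction on $j$ that there is a number $D=D_j(\varepsilon)$ such that
$$\mathcal T_EG\le\mathcal B_D^{\,D}G+\varepsilon\quad\text{for all payoffs $G$ and all $E$ with $|E|=j$.} \tag{2}$$
Take $m=\lceil136n/\varepsilon\rceil^2$, so that the error in Lemma B.2 is at most $\varepsilon/2$. For $j=0$, take $D_0(\varepsilon)=J$.

For $j>0$, let $D'=\max\{m,D_{j-1}(\varepsilon/(2J))\}$. The induction hypothesis gives $\mathcal SH\le\mathcal B_{D'}^{\,D'}H+\varepsilon/(2J)$ for every payoff $H$. Applying this $J$ times proves (2) with $D_j(\varepsilon)=JD'$. There are at most $n^2$ levels, and each raises $n/\varepsilon$ to a constant power. This gives the stated bound on $D$.

For part 1, let $E$ contain all edges and let $G(s,U)=h(s)$. At every node, choose a block attaining the maximum in the recursion for $\mathcal B_D^{\,D}G$. The resulting plan has nominal value at least $\mathrm{OPT}-\varepsilon$, and all its node values lie in $[0,1]$.

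For part 2, write $A'$ for the new loads of a block. On an edge $e$ of a tour's graph,
$$|A'(e)-c(e)|\le\theta c(e)+3\xi c(e)\le2\theta c(e).$$
Every exit of a block has load at most 1, so the exit loads change by at most $2n^2\xi=\varepsilon/D$ in total. Since $\varepsilon/D\le\theta$, each tour becomes a $2\theta$-tour. Each nominal law moves by at most $\varepsilon/D$ in total variation. The original node values lie in $[0,1]$, so induction from the leaves bounds the loss by $\varepsilon$. ∎

### B.3 Proofs of Lemmas

#### B.3.1 Proof of Lemma B.1

Let $Q$ be the law of the body when each step, separately, is conditioned not to exit. This is well defined because every exit probability in a body is at most $\vartheta$. The true probability of an exit-free prefix equals its $Q$-probability times $\prod_j(1-x_j)$, where $x_j$ are the exit probabilities of its steps.

**Choosing where the tour starts.** Suppose $E=\{e_1,\dots,e_p\}$ is nonempty. A *round* waits for a traversal of $e_1$, then of $e_2$, and so on through $e_p$. Let $\rho$ be the number of rounds completed in the body, and put $L=\vartheta^{-3}=64m^3$. The events $\{\ell\le\rho<\ell+L\}$ for $\ell=0,L,\dots,(m^2-1)L$ are disjoint. Fix one such $\ell$ with
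$$Q(\ell\le\rho<\ell+L)\le\theta^2. \tag{3}$$
If $E=\emptyset$, set $\ell=0$.

**A strategy with few moves.** Follow $\pi$ for the first $\ell$ rounds, stopping if an exit occurs or the body ends earlier. Each wait for $e_j$ is an $(E\setminus\{e_j\})$-policy, and hence one move.

If round $\ell$ is completed, privately sample the rest $\omega$ of the body from $Q$. Assign each item of $\omega$ to the state in which $\omega$ shows it, and let $C$ be the set of states it visits. If this gives a $\theta$-tour with edge set $E$ from the first to the last state of $\omega$, play it nominally. Otherwise stop. The strategy uses at most $|E|\ell+1\le J_0-1$ moves and is paid by $H$.

**The sample is usually a tour.** Its exit load is $X=\sum_jx_j\le\vartheta$. If $E=\emptyset$, nothing more is needed.

Otherwise, let $\nu(e)$ count the traversals of $e$ in $\omega$, and let $\bar A(e)$ be the sum of their conditional probabilities under $Q$. Then $(1-\vartheta)\bar A(e)\le A(e)\le\bar A(e)$. A Bernoulli variable $Y$ with mean $y$ satisfies $\mathbb Ee^{\pm\vartheta(Y-y)}\le e^{\vartheta^2y}$. So $\exp(\pm\vartheta(\nu-\bar A)-\vartheta^2\bar A)$ is a supermartingale along $\omega$. By optional stopping and Markov's inequality,
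$$|\nu(e)-\bar A(e)|\le\vartheta(\bar A(e)+L)\quad\text{for all }e\in E, \tag{4}$$
except with conditional probability at most $2n^2e^{-\vartheta^2L}\le\theta^2$.

Suppose that (4) holds and $\rho\ge\ell+L$. Then $\nu(e)\ge L$ for all $e\in E$. Every edge is traversed at least twice and so lies on a cycle, which makes $(C,E)$ strongly connected. Add to $\nu$ a simple path from the last state of $\omega$ to its first. This gives a circulation $c$ with $\nu\le c\le\nu+1\le(1+\vartheta)\nu$. Combining the estimates,
$$1-\theta\le\frac{(1-\vartheta)^2}{(1+\vartheta)^2}\le\frac{A(e)}{c(e)}\le\frac{1+\vartheta}{1-\vartheta}\le1+\theta.$$
Also $c(e)\ge L\ge\theta^{-3}$, so $\omega$ is a tour.

True probabilities of exit-free prefixes are at most their $Q$-probabilities. With (3), the strategy therefore samples a non-tour with probability at most $2\theta^2$.

**Comparing values.** Suppose that step $j$ of $\omega$ shows $i_j$ in state $a_j$ and leaves the used set $U_j$, and that $\omega$ ends at $(t,U')$. Define
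$$v(\omega)=H(t,U')\prod_j(1-x_j)+\sum_j\ \prod_{l<j}(1-x_l)\sum_{b:\ (a_j,b)\text{ exit}}P_{i_j}(a_j,b)\,G(b,U_j).$$
Then $v(\omega)\in[0,1]$. By the prefix identity above, the true conditional value of the rest of the body is $\mathbb E_Q\,v(\omega)$.

The cost bound gives $G(b,U_j)\le G(b,U')+\vartheta\le H(b,U')+\vartheta$. Also $\prod_j(1-x_j)\le1-X+X^2$. Hence
$$v(\omega)\le\sum_bq(b)H(b,U')+2\vartheta^2.$$
When the strategy stops before completing round $\ell$, it loses nothing, because $H\ge G$. Its total loss is at most $2\theta^2+2\vartheta^2+60n\theta^2\le62n\theta^2$. ∎

#### B.3.2 Proof of Lemma B.2

Let $W_k$ be the expected payoff under $G$ of following $\pi$ for at most $k$ windows. A run exits at most once, so its exit probabilities sum to at most 1 in expectation. The decreases of $\sum_bG(b,\cdot)$ sum to at most $n$. The expected total cost is thus at most $n+1$, and Markov's inequality gives
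$$\mathcal T_EG\le W_k+\frac{n+1}{k\vartheta}. \tag{5}$$

We claim that $W_k\le\mathcal S^{kJ_0}G+62nk\theta^2$. This holds for $k=0$. Assume it for $k$, and let $H_k=\mathcal S^{kJ_0}G\ge G$. When the first body ends without an exit, $\pi$ either stops or shows a single item. The value of that step followed by $k$ windows is therefore at most $\mathcal B_mH_k+62nk\theta^2$. Lemma B.1 with $H=\mathcal B_mH_k$ proves the claim for $k+1$.

Take $k=m^{3/2}$. Then $kJ_0\le J$, and with (5) the total error is at most $(4(n+1)+62n)/\sqrt m\le68n/\sqrt m$. ∎

## C Approximation Scheme

### C.1 A selection lemma

**Lemma C.1.** *Suppose each topic has a list of options. An option has a vector $y\in[0,1]^d$ and a pattern $p\in\{0,1\}^{d'}$, and every list contains a null option with $y=0$ and $p=0$. A selection takes one option per topic and must satisfy $\sum p\le K\mathbf 1$.*

*Let $\hat y\in[0,1]^d$ and $\eta\in(0,1)$. If some selection has $\sum y\in[0,1]^d$ and $\|\sum y-\hat y\|_\infty\le\eta$, then one with $\|\sum y-\hat y\|_\infty\le5\eta$ can be found. The running time is a computable function of $(d,d',\eta)$ times a fixed polynomial in the input length.*

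### C.2 Proof of Theorem 1

**Terminal instances.** Fix the labels and scales. An option for topic $z$ chooses a set of nodes with nonempty labels, none of them an ancestor of another. At each chosen node it places one retained item of topic $z$, assigned to a state in that node's set $C$. Its vector is its contribution to the signature, and options with vectors outside the unit cube are discarded. Its pattern marks the leaves below the chosen nodes. Every selection then has distinct topics and at most $K$ items on each path.

Take the plan of Theorem 2. Consider the iteration with its labels and with
$$2(A_v(e)+1)\le\sigma_{v,e}<4(A_v(e)+1).$$
Replace each of its items by the retained representative from the same topic. An entry $P_i(a,b)$ changes by at most $\eta(P_i(a,b)+1/K)$, so a load changes by at most $\eta(A_v(e)+1)$. The signature moves by at most $\eta$ and stays in the unit cube.

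For the nearest grid target, Lemma C.1 returns a selection whose signature is within $7\eta$ of the original. Each single-item node receives exactly one item, since its count is an integer within $14\eta<1$ of 1. Each load changes by at most $7\eta\sigma_{v,e}\le\xi(A_v(e)+1)$. By Theorem 2, the result is a relaxed plan of nominal value at least $\mathrm{OPT}-2\varepsilon$. By Proposition 1, the nominal value of the returned plan is a lower bound on its true value. Now replace $\varepsilon$ by $\varepsilon/2$.

The size of the tree depends only on $n$ and $\varepsilon$. The numbers of iterations and of options per topic are therefore at most $(u\log 2K)^u$ for some integer $u=u(n,\varepsilon)$, and $(\log2K)^u\le u!\cdot2K$. Checking condition 1 of Definition 1 is a linear program. This gives the claimed running time.

**General rewards.** Write $M=\mathrm{MAX}$, and let $R$ be the largest of all $r_i(a)$ and $h(a)$. We may assume $R>0$. Then $R\le M\le(K+1)R$.

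For $0<\lambda\le1/R$, form a terminal instance with a new absorbing state of terminal reward 1. In state $a$, item $i$ leads to the new state with probability $\lambda r_i(a)$ and otherwise follows $P_i$. The old states have terminal rewards $\lambda h(a)$. A policy for this instance can be run in the original one by acting as if absorption never occurs. Conversely, every original policy defines a policy for the new instance.

Let $Z_1,Z_2,\dots$ be the terms $r_i(a)$ along an original run, followed by the terminal reward, and let $V=\mathbb E\sum_kZ_k$. The value in the new instance is $\widetilde V=\mathbb E[1-\prod_k(1-\lambda Z_k)]$. After any history, the expected remaining reward is at most $M$, so $\mathbb E\sum_{k<l}Z_kZ_l\le M^2$. The Bonferroni inequalities give
$$\lambda V-\lambda^2M^2\le\widetilde V\le\lambda V.$$

Try $\lambda=\varepsilon/(2^{j+1}R)$ for $0\le j\le\lceil\log_2(K+1)\rceil$. Solve each terminal instance to accuracy $\varepsilon^2/8$. Return the policy whose nominal value divided by $\lambda$ is largest, and call that ratio $\hat v$. The policy has value at least $\hat v$. One trial has $\varepsilon/4\le\lambda M\le\varepsilon/2$, and so
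$$\hat v\ge\mathrm{OPT}-\lambda M^2-\frac{\varepsilon^2}{8\lambda}\ge\mathrm{OPT}-\varepsilon M.\qquad∎$$

### C.3 Proof of Lemma C.1

For a threshold $\beta>0$, call an option *large* if $\|y\|_1>\beta$. The *type* of a large option consists of its pattern and the integers $\lfloor\log_{1+\eta}(1+dy_k/\beta)\rfloor$ for $k\in[d]$. Two options of the same type satisfy
$$|y_k-y_k'|\le\eta(y_k+\beta/d). \tag{6}$$
The number of types is at most $\tau=2^{d'}(1+\log_{1+\eta}(1+d/\beta))^d$. This is polylogarithmic in $1/\beta$, so we can fix $\beta=\beta(d,d',\eta)$ with $(\tau+2d+d')\beta\le\eta$.

The promised selection has at most $d/\beta$ large options. Enumerate the number of each type, with total at most $d/\beta$. For each guess, solve the linear program that asks for a distribution over each topic's options such that

- every type has the guessed total mass;
- the mean vector sum is within $\eta$ of $\hat y$ in each coordinate;
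- the mean pattern sum is at most $K\mathbf 1$.

Some guess is feasible. Take a vertex of its polytope. There is one equation per topic and there are at most $\tau+2d+d'$ further constraints besides nonnegativity. So at most $\tau+2d+d'$ topics are split between options.

Keep the choices of the unsplit topics. The remaining demand for each type is an integer, and the split topics meet it fractionally, each supplying at most one unit. By integrality of bipartite flows, they can meet it integrally. Give the null option to the split topics left over.

The pattern sum does not increase. Dropping the small options of split topics changes each coordinate by at most $(\tau+2d+d')\beta\le\eta$. By (6), exchanging large options within their types changes each coordinate by at most $\eta(1+\eta)+\eta\le3\eta$. The total distance from $\hat y$ is at most $5\eta$. ∎

## D Hardness

### D.1 Proof of Theorem 3

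**Part 1.** We reduce from the following form of 3-Partition. Given positive integers $w_1,\dots,w_{3k}$ with sum $kW$, decide whether they can be split into $k$ groups, each of sum $W$. This is NP-complete even when $W$ is polynomial in $k$ [9].

For $j\in[k]$, put
$$\beta_j=\frac1{kW(k-j+1)},\qquad F_j^*=W\sum_{l\le j}\beta_l,\qquad v_j=\sum_{l\ge j}e^{F_l^*}.$$
There are $K=3k$ topics, and topic $z$ has items $(z,j)$ for $j\in[k]$. In the initial state, item $(z,j)$ is clicked with probability $1-e^{-\beta_jw_z}$. A click pays $v_j$ and leads to a second state, which is absorbing and pays nothing.

A deterministic policy is a list. For a given set of items, decreasing order of $v_j$ is optimal, because it collects the largest value among the items that would be clicked. Let $y_l$ be the sum of $w_z$ over the chosen items $(z,l)$. Put $F_j=\sum_{l\le j}\beta_ly_l$ and $\Delta_j=F_j^*-F_j$. The value of the list is
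$$\sum_je^{F_j^*}\big(1-e^{-F_j}\big)=v_1-\sum_je^{\Delta_j}.$$

We have $\sum_jF_j=\sum_ly_l/(kW)\le1=\sum_jF_j^*$. So $\sum_j\Delta_j\ge0$ and $|\Delta_j|\le1$. Since $e^x\ge1+x+x^2/3$ on $[-1,1]$, the value is at most $v_1-k-\frac13\sum_j\Delta_j^2$.

A valid partition attains $v_1-k$. If none exists, every list has a first index $j$ with $y_j\ne W$, and there $|\Delta_j|\ge1/(k^2W)$. The gap is thus at least $1/(3k^4W^2)$, while $\mathrm{MAX}\le ek$. Rounding the data to $O(\log(kW))$ bits preserves half of this gap.

**Part 2.** We use forbidden pairs, as in [8]. Given a 3-CNF formula with $k$ clauses, create junction states $0,\dots,k$. For each literal occurrence in clause $j$, create a path from junction $j-1$ to junction $j$. It starts with an arc that has a private topic. It then has one arc for each occurrence of the opposite literal, and the topic of that arc is the unordered pair of the two occurrences.

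Each arc is an item that moves its tail to its head and fixes all other states. Let $K=|\mathcal Z|$ and $s_0=0$, and let $h$ be the indicator of junction $k$. That junction is reachable exactly when one can choose a literal from each clause without contradiction. So OPT is 1 if the formula is satisfiable and 0 otherwise. ∎

## E Proofs of Corollaries

### E.1 Proof of Corollary 1

Let $\psi(u)=\log(1+e^u)$. Then $\Lambda$ is the sum of $\psi$ over the logits of the cascade, and $0\le(\log\psi)'\le1$.

In the automaton case, use its deterministic transitions, with $r_i(a)=\psi(\phi(a)^\top\Theta x_i)$ and $h=0$. Changing the initial state changes each logit by at most $2S$, so $\mathrm{MAX}\le e^{2S}\mathrm{OPT}$. Apply Theorem 1 with accuracy $\varepsilon e^{-2S}/2$ and simulate the policy. Pad the resulting list to length $K$ with unused topics, which cannot reduce $\Lambda$. This achieves the factor $1-\varepsilon/2$ in expectation.

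In the contractive case, put $\delta=\varepsilon/(4S)$. Round the representation, initially and after every step, to a $(1-\kappa)\delta$-net of the ball. This defines an automaton whose output stays within $\delta$ of $\phi$, by induction on the position. Its objective is within a factor $e^{\pm\varepsilon/4}$ of $\Lambda$. The overall factor is $e^{-\varepsilon/2}(1-\varepsilon/2)\ge1-\varepsilon$.

Finally, let $\Lambda^*=\max\Lambda$. Concavity gives $1-e^{-\Lambda}\ge(\Lambda/\Lambda^*)(1-e^{-\Lambda^*})$, which proves the claim about click probabilities. ∎

### E.2 Proof of Corollary 2

We use optimism over an extended action set, as in [10]. Let $\iota=\log(2n^2NT^2)$. If item $i$ has been shown $u$ times in state $a$, its confidence polytope consists of the distributions within $\delta_u=\sqrt{\iota/\max(1,u)}$ of the empirical row in each coordinate. For $u=0$ this is the whole simplex. Rounding the radii up to rationals affects only constants. By Hoeffding's inequality, all true rows stay in their polytopes with probability at least $1-1/T$.

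Before each session, replace each item by copies with the same topic, one for every choice of a polytope vertex in each row. The number of copies depends only on $n$. Apply Theorem 1 and run the resulting policy, showing the underlying items.

When the polytopes contain the true rows, the extended instance can imitate the true one by randomizing over copies. Its optimum is then at least OPT. Each shown copy has a row within $n\delta_u$ of the true row in total variation. Replacing rows one step at a time bounds the regret of the session by $\varepsilon+\mathbb E\sum n\delta_u$, where the sum runs over the shown items.

Each pair $(i,a)$ occurs at most once per session. If it occurs $c$ times in total, it contributes at most $3n\sqrt{\iota c}$. There are $nN$ pairs and at most $KT$ occurrences. By Cauchy–Schwarz, the expected regret is at most $\varepsilon T+1+3n\sqrt{\iota\,nNKT}$. ∎
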